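# A Short Proof of the Convergence Rate of Perturbed-Histogram M-Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei (2011) proved a convergence rate for M-estimators computed from a Laplace-perturbed histogram on $[0,1]^d$. The result assumes a convex contrast function with bounded Lipschitz gradient and a positive definite population Hessian. Its proof uses empirical process theory, Talagrand's concentration inequality and a net argument. We give a self-contained proof that needs none of these. It bounds one moment of the gradient error at a fixed parameter value and then averages along line segments. The argument applies to every bandwidth. With a slightly smaller bandwidth than Lei's, it shows that a local minimizer attains the rate $n^{-1/2}\vee n^{-2/(d+2)}$, with no logarithmic factor.

## 1 Introduction

A histogram with independent Laplace noise added to its counts is differentially private [2]. Once it is published, an analyst can fit any number of models to it at no further cost in privacy. The main theorem of Lei [1, Theorem 3] quantifies the accuracy of such a fit. Suppose that the data lie in $[0,1]^d$, that the contrast function is convex with a bounded Lipschitz gradient, and that the population Hessian is positive definite. Then, for a suitable bandwidth, the perturbed objective has a local minimizer within
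$$O_P\big(n^{-1/2}\vee(\sqrt{\log n}/n)^{2/(d+2)}\big)$$
of the true parameter.

The difficulty is uniformity in the parameter. When $d\ge3$ the histogram has far more cells than observations, so about half of the perturbed counts are negative. The perturbed objective therefore need not be convex, and convexity cannot be relied on to turn pointwise control into uniform control.

In this note we obtain uniformity from calculus. On a convex set in $\mathbf R^p$, the oscillation of a function is bounded in terms of the *average* of the $2p$-th power of its gradient. An average, unlike a supremum, commutes with expectation. Hence it is enough to bound the $2p$-th moment of the gradient error at one parameter value at a time, and this can be done by expanding a power. The full proof consists of two short lemmas and three steps, all given in Section 3. It yields a finite-sample bound, which also removes the logarithm from the rate.

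### 1.1 Related Work

The only earlier proof of the theorem that we know is Lei's. As outlined in [1, Section 3], it splits the gradient error into noise, histogram bias and sampling error, and bounds each part uniformly in the parameter. Empirical process theory handles the sampling error (Lemma 10 there). Talagrand's inequality for exponential measures, together with a $\delta$-net (Lemma 11), handles the noise. We keep Lei's decomposition but use it only at a fixed parameter value. One elementary moment bound then covers both random parts.

General methods for M-estimators leave the same difficulty to be dealt with. The rate theorem in [3, Theorem 5.52] takes a bound on an expected supremum as its input, and that bound is usually obtained by chaining. The method of Hjort and Pollard [4] avoids suprema, but it requires a convex random objective. Other work on private M-estimation, such as [5, 6], analyzes different mechanisms.

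Our ingredients are classical. Lemma 2 is the counting argument behind the Khintchine and Marcinkiewicz–Zygmund inequalities for even exponents. Lemma 3 is Morrey's inequality, with a version of its usual averaging proof [7, Section 5.6.2]. Bounding suprema of statistical random fields by Sobolev embedding is an established technique in quasi-likelihood analysis; see Yoshida [8, Remark 2.2]. The last step of our proof is an integral form of the peeling argument in [3, Theorem 5.52]. Our contribution is the observation that these devices suffice for Lei's theorem. We prove each of them in the form used.

## 2 Preliminaries

### 2.1 Privacy and the Perturbed Histogram

A randomized release is $\alpha$-differentially private if replacing one record changes the probability of any output event by a factor of at most $e^{\alpha}$.

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with density $f$ on $[0,1]^d$. Choose a bandwidth $h=h_n$ with $1/h$ an integer, and divide $[0,1]^d$ into $h^{-d}$ cubes $B_{\mathbf r}$ of side $h$. Let $n_{\mathbf r}$ be the number of observations in $B_{\mathbf r}$. The released counts are
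$$\hat n_{\mathbf r}=n_{\mathbf r}+z_{\mathbf r},$$
where the $z_{\mathbf r}$ have density $(\alpha/4)e^{-\alpha|z|/2}$ and are independent of each other and of the data. This release, and anything computed from it, is $\alpha$-differentially private [2].

We write $|\cdot|$ for the Euclidean norm and $\|Y\|_q=(E|Y|^q)^{1/q}$. The noise has mean zero, and for every positive integer $p$,
$$\|z_{\mathbf r}\|_{2p}=\frac2\alpha\,\big((2p)!\big)^{1/(2p)}\le\frac{4p}{\alpha}.\tag{1}$$

### 2.2 M-estimators

Given a contrast function $m(x,\theta)$, the target $\theta^*$ minimizes $M(\theta)=E\,m(X,\theta)$ over $\Theta\subseteq\mathbf R^p$. Replacing $f$ by the perturbed histogram density gives the private objective
$$M_{n,PH}(\theta)=\frac1n\sum_{\mathbf r}\hat n_{\mathbf r}\,h^{-d}\int_{B_{\mathbf r}}m(x,\theta)\,dx .\tag{2}$$

We adopt the conventions implicit in [1]: these integrals exist, $\Theta$ is convex, and $\theta^*$ has a compact neighborhood in $\Theta$. The last condition holds if $\theta^*$ is an interior point or if $\Theta$ is closed. Primes denote derivatives in $\theta$.

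## 3 Convergence of the private M-estimator

The conditions are those of [1].

**(A1)** The gradient $g(x,\theta)=\partial m(x,\theta)/\partial\theta$ exists, and $|g|\le C_1$ on $[0,1]^d\times\Theta$.

**(A2)** The function $g$ is $C_2$-Lipschitz in $x$ and in $\theta$.

**(A3)** The function $m$ is convex in $\theta$, and $M$ is twice continuously differentiable with $M''(\theta^*)$ positive definite.

By (A1) and (A2), both $M$ and $M_{n,PH}$ are continuously differentiable, and we may differentiate under the integral sign. Since $\theta^*$ minimizes $M$ on a convex set, $\langle M'(\theta^*),\theta-\theta^*\rangle\ge0$ on $\Theta$. Taylor's formula and (A3) therefore give constants $\delta,\lambda>0$ such that $\Theta_0=\{\theta\in\Theta:|\theta-\theta^*|\le\delta\}$ is compact and convex, and
$$M(\theta)-M(\theta^*)\ge\lambda|\theta-\theta^*|^2\qquad(\theta\in\Theta_0).\tag{3}$$

The following quantity collects the contributions of noise, bias and sampling error, in that order:
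$$\varepsilon_n=\frac{4p^2C_1}{\alpha\,n\,h^{d/2}}+C_2\sqrt d\,h+\frac{2pC_1}{\sqrt n}.\tag{4}$$

**Theorem 1.** *Assume (A1)–(A3). Let $R_n$ be the largest distance from $\theta^*$ of a minimizer of $M_{n,PH}$ over $\Theta_0$. For all $n$, $h$, $\alpha$ and $t>0$,*
$$P(R_n\ge t)\le\frac{16\,\varepsilon_n}{\lambda t}.\tag{5}$$
*In particular, fix $\alpha$, take $h_n\asymp(\sqrt{\log n}/n)^{2/(d+2)}$, and let $\hat\theta^*_{PH}$ minimize $M_{n,PH}$ over $\Theta_0$. Then $\hat\theta^*_{PH}$ is a local minimizer of $M_{n,PH}$ on $\Theta$ with probability tending to one, and*
$$|\hat\theta^*_{PH}-\theta^*|=O_P\big(n^{-1/2}\vee(\sqrt{\log n}/n)^{2/(d+2)}\big).\tag{6}$$

The second assertion is Theorem 3 of [1].¹ Its proof rests on two lemmas.

**Lemma 2** (Moments of a sum). *If $\xi_1,\dots,\xi_N$ are independent mean-zero random vectors with $\|\xi_i\|_{2p}\le b$, then $\|\sum_i\xi_i\|_{2p}\le pb\sqrt N$.*

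*Proof.* Expand
$$E\Big|\sum_i\xi_i\Big|^{2p}=\sum_{i_1,\dots,i_{2p}}E\big[\langle\xi_{i_1},\xi_{i_2}\rangle\cdots\langle\xi_{i_{2p-1}},\xi_{i_{2p}}\rangle\big].$$
A term vanishes if some index occurs in it exactly once. Every other term involves at most $p$ distinct indices. There are at most $N^pp^{2p}$ such terms: choose a list of $p$ indices, then fill each of the $2p$ positions from the list. By Hölder's inequality, each term is at most $b^{2p}$. $\square$

For a compact convex set $K\subset\mathbf R^p$, let $\operatorname{avg}_K$ denote the average with respect to Lebesgue measure, taken in the affine hull of $K$.

**Lemma 3** (Morrey's inequality). *If $K\subset\mathbf R^p$ is compact and convex with diameter at most $2\rho$, and $F$ is continuously differentiable on $K$, then*
$$\max_KF-\min_KF\le8\rho\,G,\qquad\text{where } G=\big(\operatorname{avg}_K|F'|^{2p}\big)^{1/(2p)}.$$

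*Proof.* Fix $a\in K$. For $0<s\le1$, the set $K_s=a+s(K-a)$ lies in $K$ and has at least $s^p$ times its volume. By Jensen's inequality,
$$\operatorname{avg}_{K_s}|F'|\le\big(\operatorname{avg}_{K_s}|F'|^{2p}\big)^{1/(2p)}\le s^{-1/2}G.$$
For $y\in K$ we have $|F(a)-F(y)|\le2\rho\int_0^1|F'(a+s(y-a))|\,ds$. Averaging over $y$ gives
$$|F(a)-\operatorname{avg}_KF|\le2\rho\int_0^1\operatorname{avg}_{K_s}|F'|\,ds\le2\rho G\int_0^1s^{-1/2}ds=4\rho G.$$
Apply this at a maximum point and at a minimum point of $F$. $\square$

*Proof of Theorem 1.* Write $\Delta=M_{n,PH}-M$.

**Step 1: the gradient at a fixed point.** Let $g_{\mathbf r}(\theta)$ be the average of $g(\cdot,\theta)$ over $B_{\mathbf r}$, and let $\mathbf r(i)$ index the cell containing $X_i$. Then
$$\Delta'(\theta)=\frac1n\sum_{\mathbf r}z_{\mathbf r}g_{\mathbf r}(\theta)+\frac1n\sum_i\big[g_{\mathbf r(i)}(\theta)-g(X_i,\theta)\big]+\frac1n\sum_i\big[g(X_i,\theta)-Eg(X,\theta)\big].\tag{7}$$
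Apply Lemma 2 to the first sum with $N=h^{-d}$ and, by (1), $b=4pC_1/\alpha$. Apply it to the third sum with $N=n$ and $b=2C_1$. Each summand of the second sum has norm at most $C_2\sqrt d\,h$, because a cell has diameter $\sqrt d\,h$. Adding the three bounds gives
$$\|\Delta'(\theta)\|_{2p}\le\varepsilon_n\qquad\text{for each }\theta\in\Theta_0.\tag{8}$$

**Step 2: the oscillation on a ball.** For $\rho>0$, put $K=\{\theta\in\Theta_0:|\theta-\theta^*|\le\rho\}$ and $\omega(\rho)=\max_K\Delta-\min_K\Delta$. By Lemma 3, Jensen's inequality, Fubini's theorem and (8),
$$E\,\omega(\rho)\le8\rho\,\big(\operatorname{avg}_KE|\Delta'|^{2p}\big)^{1/(2p)}\le8\rho\,\varepsilon_n.\tag{9}$$

**Step 3: the minimizer.** Let $\hat\theta$ be a minimizer over $\Theta_0$ at distance $R_n$ from $\theta^*$. Since $M_{n,PH}(\hat\theta)\le M_{n,PH}(\theta^*)$, inequality (3) gives
$$\lambda R_n^2\le M(\hat\theta)-M(\theta^*)\le\Delta(\theta^*)-\Delta(\hat\theta)\le\omega(\rho)\qquad\text{for all }\rho\ge R_n.$$
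Hence, on the event $R_n\ge t$,
$$\int_t^\infty\frac{\omega(\rho)}{\rho^3}\,d\rho\ge\lambda R_n^2\int_{R_n}^\infty\frac{d\rho}{\rho^3}=\frac\lambda2.$$
By (9), the left-hand integral has expectation at most $8\varepsilon_n/t$. Markov's inequality now gives (5).

For the stated bandwidth, $1/(nh_n^{d/2})\asymp h_n/\sqrt{\log n}$. Thus $\varepsilon_n=O(n^{-1/2}\vee h_n)$, and (6) follows from (5). Finally, (5) with $t=\delta$ shows that $P(R_n<\delta)\to1$. On this event, every minimizer over $\Theta_0$ is a local minimizer on $\Theta$. $\square$

*Remark 4.* The proof uses (A3) only through the growth condition (3). It uses the regularity of $g$ in $\theta$ only through continuity. Thus neither the convexity of $m$ nor the Lipschitz condition in $\theta$ is needed for Theorem 1.

### 3.1 Estimators based on cell centers

Lei's Algorithms 1 and 1′ avoid the integrals in (2) by evaluating $m$ at the center $a_{\mathbf r}$ of each cell. Their objectives are, respectively,
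$$\hat M(\theta)=\frac1n\sum_{\mathbf r}\hat n_{\mathbf r}\,m(a_{\mathbf r},\theta),\qquad\tilde M(\theta)=\frac1n\sum_{\mathbf r}\max(\hat n_{\mathbf r},0)\,m(a_{\mathbf r},\theta).$$
The same proof covers both.

**Corollary 5.** *Assume (A1)–(A3).*

*(a) Theorem 1 holds with $\hat M$ in place of $M_{n,PH}$.*

*(b) Inequality (5) holds for $\tilde M$ if the first term of (4) is replaced by $4pC_1/(\alpha nh^d)$. On the event $R_n<\delta$, the minimizers of $\tilde M$ over $\Theta_0$ are exactly its minimizers over $\Theta$.*

*Proof.* For (a), take $g_{\mathbf r}(\theta)=g(a_{\mathbf r},\theta)$ in Step 1. The bounds used there are unchanged.

For (b), also replace $z_{\mathbf r}$ in (7) by $\max(\hat n_{\mathbf r},0)-n_{\mathbf r}$, whose absolute value is at most $|z_{\mathbf r}|$. Bound the first sum by the triangle inequality and (1), instead of by Lemma 2. Steps 2 and 3 then apply as written.

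If $R_n<\delta$, then $\tilde M$ exceeds $\min_{\Theta_0}\tilde M$ at every point of $\Theta$ at distance $\delta$ from $\theta^*$. Since $\tilde M$ is convex, it also exceeds this minimum on $\Theta\setminus\Theta_0$. $\square$

Part (a) contains Theorem 4 of [1]. Part (b) with $h_n\asymp(\log n/n)^{1/(d+1)}$ gives an error of $O_P(h_n)$, which is Theorem 5 of [1].

## 4 Practical Aspects

### 4.1 Choice of bandwidth

For $\alpha n\ge1$, the first two terms of (4) are balanced by $h_n\asymp(\alpha n)^{-2/(d+2)}$. Under (A1)–(A3), this choice gives
$$R_n=O_P\big(n^{-1/2}\vee(\alpha n)^{-2/(d+2)}\big)$$
for both $M_{n,PH}$ and $\hat M$. For fixed $\alpha$, the rate is therefore $n^{-1/2}$ when $d=2$, where (6) has an extra factor $(\log n)^{1/4}$. Likewise, for fixed $\alpha$, the choice $h_n\asymp n^{-1/(d+1)}$ gives the rate $n^{-1/(d+1)}$ for $\tilde M$.

### 4.2 Choice of minimizer

The set $\Theta_0$ depends on the unknown $\theta^*$. When $\Theta$ is compact, one can minimize over all of $\Theta$ instead. Let $D\ge\delta$ bound its diameter. For $\theta\in\Theta\setminus\Theta_0$, the convexity of $M$ and (3) give
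$$M(\theta)-M(\theta^*)\ge\lambda\delta\,|\theta-\theta^*|\ge(\lambda\delta/D)\,|\theta-\theta^*|^2.$$
Thus (3) holds on all of $\Theta$ with the constant $\lambda\delta/D$. Steps 1–3, with $\Theta$ in place of $\Theta_0$, then prove (5) with this constant for the global minimizers.

## 5 Further Discussions

The Laplace distribution entered the accuracy analysis only through its zero mean and the moment bound (1). The proof therefore applies, with a different constant in (4), to any independent mean-zero noise with uniformly bounded moments of order $2p$.

The argument has two limitations. It needs a differentiable contrast function, so we make no claim about the nonsmooth contrasts of [1, Section 3.2]. It also gives only upper bounds for these particular estimators, and we do not claim that the rates are optimal among private releases.

## Footnotes

¹ As usual, existence of the local minimizer is meant with probability tending to one, and it cannot be guaranteed surely. For example, take $\Theta=\mathbf R$ and $m(x,\theta)=\sqrt{1+\theta^2}$. There is no local minimizer on the event $\sum_{\mathbf r}\hat n_{\mathbf r}<0$, which has positive probability.
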